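# How large can the step of a multiple birth-and-death scheme be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the discrete dynamics of Descombes, Minlos and Zhizhina ends with Poisson births of intensity $z\delta$. We determine how closely a chain of this form, with an arbitrary death rule, can reproduce the Gibbs measure when it is observed after the births. With a hard core, their relation between step and temperature is, up to its constant, necessary and sufficient for an exact scheme to exist. For their disc-overlap energy without a hard core, no step is exact. In that case, at fixed inverse temperature $\beta$, the largest step with vanishing total variation bias in a growing rectangle $V$ is of order $\log|V|\,e^{-\sqrt{2\beta\log|V|}}$. The lower bounds are matched by a reversible scheme whose deaths follow the extremal measure of the Lovász local lemma.

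**Key-words:** birth-and-death dynamics, Gibbs point process, Poisson component, Lovász local lemma

## 1 Introduction

Descombes, Minlos and Zhizhina [1] extract objects from an image by evolving a configuration of discs. In one step of their chain, discs die independently and a Poisson sample of intensity $z\delta$ is then added, with no rejection. They show that the chain approaches a continuous-time equilibrium dynamics as $\delta\to0$. Their main theorem assumes the relation

$$\delta e^{\beta b}\le \text{const},\tag{1}$$

where $b$ is the largest energy released by the death of one disc. Further sufficient conditions on the cooling parameters are given in [2].

We ask how much could be gained by a better design. We keep the birth step and allow anything before it, including dependent deaths and the translations, splits and merges envisaged in [1]. The bias is the total variation distance between the Gibbs measure and the law of the configuration after the births. We prove that:

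1) with a hard core, for any bounded energy, zero bias is possible exactly up to a critical step $\delta_*\asymp e^{-\beta b}$. For the overlap energy of [1], the constants do not depend on the image or its size;

2) for the overlap energy, the bias of every scheme is bounded below in terms of the number of small cells in which the total death intensity exceeds a multiple of $1/\delta$;

3) for the overlap energy without a hard core, where $b=\infty$, the least bias at fixed temperature is governed by
$$|V|\exp\Big\{-\frac1{2\beta}\Big(\log\frac1\delta+2\log\log\frac1\delta\Big)^2\Big\}.$$
The upper and lower bounds agree up to a constant factor in $\delta$, uniformly in the domain $V$.

In other words, we estimate the distance from a Gibbs point process to the processes that contain an independent Poisson process. These are results on equilibrium accuracy. They do not say that (1) is needed for locating minima.

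The closest earlier work concerns lattice fields. Hajek and Berger [3] extracted independent noise from binary Markov fields of bounded degree. Newman [4] related the largest amount of such noise to zeros of partition functions; see also [5]. The first part of Theorem 1 carries Newman's idea over to Poisson births. Our death rule is Shearer's measure [6], in the soft-core form of Scott and Sokal [7]. A continuum version of that measure is studied in [8]. To our knowledge, the bounds beyond the critical step (Theorem 2 and the main theorem) have no counterpart in this literature.

## 2 Description of the model

### 2.1 Configuration space

We take the diameter of the discs as the unit of length. Let $V$ be a rectangle with sides at least 5, and let $0\le\epsilon\le1$. The space $\Gamma$ consists of the finite sets $\gamma\subset V$ whose points are at mutual distance at least $\epsilon$. The case $\epsilon=0$ means that there is no hard core. Functions on $\Gamma$ are extended by zero to all finite subsets of $V$.

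Let $\lambda$ be the Lebesgue–Poisson measure with activity $z>0$, equal to $z^n\,dx_1\cdots dx_n/n!$ on $n$-point configurations. It satisfies

$$\int\sum_{\omega\subset\gamma}F(\gamma\setminus\omega,\omega)\,\lambda(d\gamma)=\iint F(\eta,\omega)\,\lambda(d\eta)\lambda(d\omega).\tag{2}$$

In particular, a property that holds almost everywhere holds for all subsets of almost every configuration. For probability measures we write $\|m-m'\|=\sup_A|m(A)-m'(A)|$.

### 2.2 Energy function

Unless stated otherwise, $H$ is the energy of [1, Section 6.1], with each pair counted once:

$$H(\gamma)=\sum_{x\in\gamma}U(x)+\sum_{\{x,y\}\subset\gamma}W(x-y),\qquad W(x)=(1-|x|)_+.\tag{3}$$

The data term $U$ is any measurable function with $|U|\le u_0$. The Gibbs measure on $\Gamma$ is $\mu=Z^{-1}e^{-\beta H}\lambda$. The death intensities and the constant $b$ are defined by

$$a_x(\gamma)=e^{\beta(H(\gamma)-H(\gamma\setminus x))},\qquad e^{\beta b}=\operatorname*{ess\,sup}_{\gamma\in\Gamma}\max_{x\in\gamma}a_x(\gamma).$$

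For the energy (3), $a_x(\gamma)$ increases with $\gamma$, and for $A\subset\gamma$

$$e^{\beta(H(\gamma)-H(\gamma\setminus A))}=\prod_{x\in A}a_x(\gamma)\prod_{\{x,y\}\subset A}e^{-\beta W(x-y)}.\tag{4}$$

We divide $V$ into *cells* by a square grid of mesh $1/3$ starting at a corner. Two points of one cell have $W\ge1/2$. The points within distance 1 of a given cell lie in at most 49 cells. We set

$$\Lambda_S(\gamma)=\sum_{x\in\gamma\cap S}a_x(\gamma),\qquad \vartheta=1-e^{-\beta/2}.$$

For a given step $\delta$, a cell $S$ is *overloaded* if $\delta\Lambda_S(\gamma)\ge2/\vartheta$. A configuration is *safe* if $\delta\Lambda_S(\gamma)\le1/245$ for all cells. Subsets of safe configurations are safe.

### 2.3 Approximation processes

The birth step of [1, (18)] is

$$B_\delta f(\eta)=\frac1{\Xi_\delta(\eta)}\int f(\eta\cup\omega)\,\delta^{|\omega|}\lambda(d\omega),$$

where $\Xi_\delta(\eta)$ normalizes over the $\omega$ with $\eta\cup\omega\in\Gamma$. A *scheme* is a chain with kernel $KB_\delta$, where $K$ is any Markov kernel on $\Gamma$. After one or more steps, from any initial law, its bias is at least

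$$\Delta(\delta)=\inf_\nu\|\nu B_\delta-\mu\|,$$

the infimum being over all probability measures on $\Gamma$.

For real $\delta$ we define a bounded operator on finite signed measures by

$$(T_\delta\sigma)(f)=\iint f(\eta\cup\omega)\,\delta^{|\omega|}\lambda(d\omega)\sigma(d\eta).$$

By (2), $T_\delta T_{\delta'}=T_{\delta+\delta'}$. The laws $\nu B_\delta$ are exactly the probability measures $T_\delta\sigma$ with $\sigma\ge0$. Hence $\Delta$ is non-decreasing. Also by (2), $T_\delta(h\lambda)=\hat h\lambda$, where

$$\hat h(\gamma)=\sum_{D\subset\gamma}\delta^{|D|}h(\gamma\setminus D),\qquad\gamma\in\Gamma.$$

Our upper bounds use only deaths. Given an integrable $h\ge0$ with $h(\emptyset)>0$, we kill the set $D\subset\gamma$ with probability

$$\delta^{|D|}h(\gamma\setminus D)/\hat h(\gamma).\tag{5}$$

Consider the joint law of $\eta$ and $\gamma=\eta\cup\omega\in\Gamma$ proportional to $h(\eta)\delta^{|\omega|}\lambda(d\eta)\lambda(d\omega)$. The birth step samples $\gamma$ given $\eta$, and (5) samples $\eta$ given $\gamma$. The scheme is thus a two-block Gibbs sampler, reversible with respect to $\hat h\lambda$. It reaches $\emptyset$ from every state in one step with positive probability, so its invariant law is unique.

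## 3 Exact schemes

By inclusion–exclusion, the solution of $\hat h=e^{-\beta H}$ is

$$g_\delta(\gamma)=\sum_{D\subset\gamma}(-\delta)^{|D|}e^{-\beta H(\gamma\setminus D)}.$$

Suppose that $h=g_\delta\ge0$ on all subsets of $\gamma$. Summing (5) over $D\supset A$ gives

$$\mathsf P(A\subset D)=\delta^{|A|}e^{\beta(H(\gamma)-H(\gamma\setminus A))},\qquad A\subset\gamma.\tag{6}$$

Each disc then dies with probability exactly $\delta a_x$, which agrees with [1] to first order in $\delta$. By (4), the deaths of two overlapping discs are negatively correlated.

**Lemma 1.** *For the energy (3) and every safe $\gamma$, there is a random set $D_\gamma\subset\gamma$ satisfying (6), and $g_\delta(\gamma)>0$. If $\gamma$ is the disjoint union of $\eta$ and $\omega$, then*

$$g_\delta(\gamma)\le e^{-\beta H(\omega)}g_\delta(\eta).\tag{7}$$

This is a form of the local lemma. A proof is included in Appendix A.

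**Theorem 1.** *Let $\epsilon>0$, and let $H$ be any bounded measurable energy with $H(\emptyset)=0$. Let $\delta_*$ be the essential infimum over $\gamma\in\Gamma$ of the smallest positive root of the polynomial $\delta\mapsto g_\delta(\gamma)$, taken as $+\infty$ when there is no such root.*

*1) If $\delta\le\delta_*$, the death rule (6), defined almost everywhere, gives a reversible scheme with invariant law $\mu$. If $\delta>\delta_*$, then $\Delta(\delta)>0$.*

*2) If $N$ is the maximal number of discs, then $2^{1/N}-1\le\delta_*e^{\beta b}\le1$.*

*3) For the energy (3), with $\Lambda=\operatorname{ess\,sup}_\gamma\max_S\Lambda_S(\gamma)$,*

$$\frac1{245}\le\delta_*\Lambda\le\frac1\vartheta,\qquad\text{and}\qquad \frac{\epsilon^2}{735}\le\delta_*e^{\beta b}\le1.$$

**Proof.** 1) If $\delta\le\delta_*$, then $g_\delta\ge0$ almost everywhere, and we use (5) with $h=\max(g_\delta,0)$.

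Conversely, let $\Delta(\delta)=0$. Then $\mu$ is a limit of measures $T_\delta\sigma_n$ with $\sigma_n\ge0$. Applying $T_{-\delta}$ shows that $g_\delta\ge0$ almost everywhere. For almost every $\gamma$ and all $0<\delta'<\delta$,

$$g_{\delta'}(\gamma)=\sum_{D\subset\gamma}(\delta-\delta')^{|D|}g_\delta(\gamma\setminus D)\ge(\delta-\delta')^{|\gamma|}>0.$$

Hence $\delta\le\delta_*$.

2) For $\delta\le\delta_*$ the number $\delta a_x$ is a probability, which gives the upper bound. The lower bound follows from $e^{\beta H}g_\delta\ge2-(1+\delta e^{\beta b})^N$.

3) If $\delta\Lambda\le1/245$, almost every configuration is safe, and Lemma 1 gives the lower bound. For the upper bound, let $\delta\le\delta_*$, $J=|D\cap S|$ and $L=\delta\Lambda_S(\gamma)$. By (4) and (6),

$$\mathsf EJ=L,\qquad \mathsf EJ(J-1)\le(1-\vartheta)L^2.$$

The variance of $J$ is non-negative, so $L\le1/\vartheta$. Finally, a cell contains at most $3\epsilon^{-2}$ points, whence $\Lambda\le3\epsilon^{-2}e^{\beta b}$. ∎

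## 4 A lower bound for all schemes

The variance argument can be made quantitative, uniformly in the domain, the data and the hard core.

**Theorem 2.** *Let $H$ be the energy (3), $0\le\epsilon\le1$ and $z\delta\le1$. Let $R(\gamma)$ be the number of overloaded cells. For every integer $k\ge1$,*

$$\Delta(\delta)\ge\big(1-e^{-10^{-6}\vartheta^2k}\big)\,\mu(R\ge k).$$

The proof is in Appendix B.

**Corollary.** *Let $z\delta\le1$. Let $\mathcal A$ be a measurable set of configurations in the plane that respect the hard core and lie within distance 1 of a grid square $S$. Suppose that each of them overloads $S$ for every data term bounded by $u_0$. Then*

$$\Delta(\delta)\ge1-e^{-cq|V|},\qquad q=\int_{\mathcal A}e^{-\beta u_0|\omega|-\beta|\omega|^2/2}\,\lambda(d\omega),\tag{8}$$

*where $c>0$ depends only on $\beta,z,u_0$.*

**Proof.** The rectangle contains $M\ge|V|/100$ disjoint squares of side 5 made of cells. Translate $\mathcal A$ so that $S$ is the central cell of one of these squares. Its configurations then do not interact with the outside of the square.

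Given the outside, the partition function of the square is at most $\exp(25ze^{\beta u_0})$, since $W\ge0$. So the content of the square belongs to the translate of $\mathcal A$ with conditional probability at least $p=q\exp(-25ze^{\beta u_0})$. Hence $R$ dominates a binomial variable with mean $t=Mp$.

For bounded $t$, Theorem 2 with $k=1$ gives $\Delta\ge c't$. For large $t$, we take $k=\lceil t/2\rceil$ and use Chernoff's bound to get $\Delta\ge1-e^{-c't}-e^{-t/8}$. These two estimates imply (8). ∎

**Remark.** Let $\epsilon>0$, and let $b_0$ be the essential supremum of $\sum_{y\in\gamma\setminus x}W(y-x)$ over hard-core configurations in the plane. Then $b\le b_0+u_0$. Take for $\mathcal A$ the configurations near $S$ in which this sum exceeds $b_0-1$ at some $x\in S$. We obtain $\Delta(\delta)\ge1-e^{-c|V|}$ whenever

$$2\vartheta^{-1}e^{\beta(2u_0+1)}e^{-\beta b}\le\delta\le1/z,$$

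with $c>0$ independent of $V$ and $U$. When this range is non-empty, the least bias in a large image passes from 0 to nearly 1 over a bounded ratio of steps.

## 5 The largest step without a hard core

For small $\delta$ we put

$$\ell=\log\frac1\delta,\qquad\varphi(\delta)=\exp\Big\{-\frac{(\ell+2\log\ell)^2}{2\beta}\Big\}.$$

**Main theorem.** *Let $H$ be the energy (3), let $\epsilon=0$, and fix $\beta,z,u_0$. There are $C,\delta_0>0$ such that for all $V$, all $U$ and all $0<\delta\le\delta_0$,*

$$1-\exp\{-|V|\,\varphi(\delta/C)\}\ \le\ \Delta(\delta)\ \le\ |V|\,\varphi(C\delta).\tag{9}$$

*The upper bound holds for the invariant law $m$ of a reversible scheme of the form (5). This scheme uses the rule (6) on safe configurations, and the unsafe ones have $m$-probability at most $|V|\varphi(C\delta)$.*

The proof has to identify the cheapest way of giving one disc a large death intensity. The next lemma shows that it is to pile the other discs on top of it. The function $W$ is not positive definite in the plane, so this does not follow from the Cauchy–Schwarz inequality.

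**Lemma 2.** *There is an absolute constant $c_0>0$ such that, for all $k$ and all $y_1,\dots,y_k\in\mathbb R^2$ with $|y_i|\le1$,*

$$\sum_{i,j}W(y_i-y_j)\ge\Big(\sum_iW(y_i)\Big)^2+c_0\mathcal M,\qquad \mathcal M=\sum_{i,j}\min(|y_i|,|y_j|).\tag{10}$$

*Moreover, for every $\alpha>0$,*

$$\frac1{k!}\int_{|y_1|,\dots,|y_k|\le1}e^{-\alpha\mathcal M}\,dy_1\cdots dy_k\le\frac{(8\pi/\alpha^2)^k}{(k!)^3}.\tag{11}$$

The proof is in Appendix C.

**Proof of the main theorem.** Constants depend only on $\beta,z,u_0$, and $\delta$ is small. If $u=(\ell-\log\ell)/\beta+O(1)$, then

$$\frac\beta2u^2+3u\log u=\frac{(\ell+2\log\ell)^2}{2\beta}+O(\ell).\tag{12}$$

A factor $e^{O(\ell)}$ can be absorbed by multiplying or dividing the argument of $\varphi$ by a constant. It is therefore enough to prove both bounds with $\varphi(\delta)e^{O(\ell)}$.

*Lower bound.* Let $\mathcal A$ consist of the $k$-point configurations within distance $1/k$ of the centre of a cell $S$, where $k\ge7$. On $\mathcal A$,

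$$\Lambda_S\ge k\,e^{-\beta u_0+\beta(k-1)(1-2/k)}\ge c\,ke^{\beta k}.$$

The cell is thus overloaded for $k=\lceil(\ell-\log\ell+C)/\beta\rceil$ with $C$ large. In (8) we have

$$q=\frac{(z\pi k^{-2})^k}{k!}e^{-\beta u_0k-\beta k^2/2}\ge\exp\Big\{-\frac\beta2k^2-3k\log k-Ck\Big\}.$$

The lower bound follows from (12).

*The scheme.* Let $\mathcal G$ be the set of safe configurations. By Lemma 1 we may use (5) with $h=g_\delta\mathbf 1_{\mathcal G}$. The invariant law is $m=\nu B_\delta$, where $\nu$ is proportional to $h\lambda$. Since $\mathcal G$ is closed under taking subsets, $\hat h=e^{-\beta H}$ on $\mathcal G$. So $m$ and $\mu$ are proportional on $\mathcal G$, and

$$\|m-\mu\|\le\max\{m(\mathcal G^c),\mu(\mathcal G^c)\}.\tag{13}$$

*Correlation functions.* The correlation function $\rho$ of a point process is defined by $\mathsf E\sum_{\omega\subset\gamma}F(\omega)=\int F\rho\,d\lambda$. By (2) and (7), that of $\nu$ is at most $e^{-\beta H}$. The same holds for $\mu$, because $W\ge0$. The law $m$ is the superposition of $\nu$ and an independent Poisson process. By (4), its correlation function is at most

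$$\sum_{D\subset\omega}\delta^{|D|}e^{-\beta H(\omega\setminus D)}\le e^{-\beta H(\omega)}\prod_{x\in\omega}\big(1+\delta a_x(\omega)\big).$$

Every unsafe configuration contains a minimal unsafe one, $\omega$, and $|\omega|\ge2$ for small $\delta$. Removing a point other than $x$ makes $\omega$ safe, so $\delta a_x(\omega)\le e^\beta$ for all $x\in\omega$. Hence the right side of (13) is at most

$$I=\int_{\omega\text{ minimal unsafe}}C^{|\omega|}\exp\Big\{-\beta\sum_{\{x,y\}\subset\omega}W(x-y)\Big\}\lambda(d\omega).$$

*Estimation of $I$.* Let $\omega$ be minimal unsafe, let $n=|\omega|$, and let $S$ be a cell with $\delta\Lambda_S(\omega)>1/245$. By minimality, every point of $\omega$ is within distance 1 of $\omega\cap S$. Thus $\omega$ lies in 49 cells, and within distance 2 of any point of $\omega\cap S$.

The pairs lying in a common cell contribute at least $n^2/196-n/4$ to the pair energy. The configurations with $n>14\ell/\beta$ therefore contribute at most $C|V|e^{-\ell^2/\beta}$ to $I$, which is negligible.

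If $n\le14\ell/\beta$, some $x\in\omega\cap S$ has $\delta a_x(\omega)\ge1/(245n)$. Denote the other points within distance 1 of $x$ by $x+y_1,\dots,x+y_k$. Then

$$k\ge\sum_iW(y_i)\ge u:=(\ell-\log\ell-C)/\beta.$$

By (10), the pair energy of these $k$ points is at least $(u^2+c_0\mathcal M-k)/2$. We drop all other interactions. Integration over $x$ gives a factor $|V|$, and integration over the points at distance between 1 and 2 from $x$ gives a constant. By (11), this part of $I$ is at most

$$C|V|e^{-\beta u^2/2}\sum_{k\ge u}\frac{C^k}{(k!)^3}\le|V|\exp\Big\{-\frac\beta2u^2-3u\log u+C'u\Big\}.$$

The upper bound follows from (12). ∎

**Corollary.** *Under the same assumptions, $\Delta(\delta)>0$ for every $\delta>0$. Put*

$$\delta_V=\log|V|\;e^{-\sqrt{2\beta\log|V|}}.$$

*There is a constant $C$ such that, as $|V|\to\infty$, $\Delta(\delta)\to0$ if $\delta\le\delta_V/C$, and $\Delta(\delta)\to1$ if $\delta\ge C\delta_V$.*

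Indeed, $\Delta$ is non-decreasing, and at $\delta=A\delta_V$ we have $\ell+2\log\ell=\sqrt{2\beta\log|V|}+\log(2\beta/A)+o(1)$.

**Remark.** In the clusters used for the lower bound, each disc has $\delta a_x=O(1/k)$. No single death probability is too large there: the obstruction comes from the cluster as a whole. The lower bound also covers any non-homogeneous birth map of intensity at least $z\delta$, since the excess births can be included in $K$.

## 6 Application to the object detection model

### 6.1 Algorithm

On a safe configuration, the rule (6) can be sampled exactly without enumerating subsets. We use the recursion of the local lemma (see [9] for its algorithmic use), together with a branching device similar to that in the analysis of Moser and Tardos [10].

- **Conflict graph:** put $p_x=\delta a_x(\gamma)$. Join each pair $x,y$ independently with probability $1-e^{-\beta W(x-y)}$.

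- **Death step:** examine the discs in any fixed order. A disc adjacent to a dead disc survives. For any other disc $x$, let $X$ be the set of examined discs that are neither dead nor adjacent to a dead disc. With probability $2p_x$, call $\mathrm{Coin}(x,X)$, and kill $x$ if it succeeds.

- **Coin$(x,X)$:** let $y_1,\dots,y_j$ be the neighbours of $x$ in $X$, and put $X_i=X\setminus\{y_1,\dots,y_i\}$. Draw independent integers $n_i\ge0$ with $\mathsf P(n_i=n)=(1-2p_{y_i})(2p_{y_i})^n$. Make $n_i$ independent calls to $\mathrm{Coin}(y_i,X_i)$ for each $i$. If they all succeed, succeed with probability $\frac12\prod_i(1-2p_{y_i})^{-1}$. Otherwise fail.

- **Birth step:** apply $B_\delta$.

Appendix A shows that this produces (6), with at most $6p_x$ calls for disc $x$ on average. Each call inspects the neighbours of one disc.

### 6.2 Comparison with independent deaths

Let $\epsilon=0$ and fix $V$. Let $P$ be the kernel of [1], in which discs die independently with probabilities $\delta a_x/(1+\delta a_x)$. Configurations with at least three points die out in one step with total $\mu$-probability $O(\delta^3)$. Expanding the other terms gives

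$$\frac{(\mu P)(\{\emptyset\})}{\mu(\{\emptyset\})}=1+\delta^2\Big(\frac{z^2}2\iint_{V^2}\big(e^{\beta W(x-y)}-1\big)dx\,dy-z\int_Ve^{\beta U(x)}dx\Big)+O(\delta^3).$$

An invariant law of $P$ is at distance at least $\frac12\|\mu P-\mu\|$ from $\mu$. Except for one value of $z$, its bias is therefore at least $c\delta^2$. The bias in the main theorem is smaller than every power of $\delta$.

## 7 Conclusion

Relation (1) enters [1] through the error terms of an expansion. We have shown that, with a hard core, it is the condition for an exact scheme to exist. For the overlap energy without a hard core, we have found the largest usable step up to a constant factor. It decreases more slowly than any power of the image size.

Two restrictions should be kept in mind. First, the constants of the main theorem depend on $\beta$, so that theorem does not cover simultaneous cooling. Second, the configuration is recorded after the births, as in the theorems of [1]. If it is recorded after the deaths, newborn discs can be rejected before they are seen. The obstruction then disappears, since (5) with $h=e^{-\beta H}/\Xi_\delta$ makes the stationary law of the survivors exactly $\mu$. Our bounds measure the cost of keeping every newborn disc in the recorded state.

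## Appendix A. Proof of Lemma 1 and correctness of the algorithm

Let $\gamma$ be safe, and fix a realization of the conflict graph of Section 6.1. Write $N[A]$ for the set $A$ together with its neighbours, and $p^A=\prod_{x\in A}p_x$. Safety gives $\sum_{y\in N[x]}p_y\le49/245=1/5$.

For $X\subset\gamma$, let $Q(X)=\sum_A(-1)^{|A|}p^A$, where $A$ runs over the independent subsets of $X$. For $x\notin X$, put

$$\pi(x,X)=p_x\,Q(X\setminus N[x])/Q(X).$$

Then $Q(X\cup x)=Q(X)(1-\pi(x,X))$. Removing the neighbours of $x$ one at a time gives

$$\pi(x,X)=p_x\prod_i\big(1-\pi(y_i,X_i)\big)^{-1}.\tag{14}$$

Since $\prod_i(1-2p_{y_i})\ge3/5$, induction on $|X|$ shows that $Q(X)>0$ and $0<\pi(x,X)\le2p_x$.

Give each independent set $A$ the weight $p^AQ(\gamma\setminus N[A])>0$. By inclusion–exclusion, this is the law of a random set $D$ with

$$\mathsf P(A\subset D)=p^A\,\mathbf 1\{A\text{ is independent}\}.$$

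Averaging over the graph and using (4), we obtain (6). It follows that

$$g_\delta(\gamma)=e^{-\beta H(\gamma)}\,\mathsf P(D_\gamma=\emptyset)>0.$$

To prove (7), retain each $x\in D_\gamma\cap\eta$ independently with probability $a_x(\eta)/a_x(\gamma)\le1$. By (4) and (6), the resulting set has the law of $D_\eta$. Thus $\mathsf P(D_\gamma=\emptyset)\le\mathsf P(D_\eta=\emptyset)$. Together with $H(\gamma)\ge H(\eta)+H(\omega)$, this gives (7) and proves Lemma 1.

We now check the algorithm, with the graph fixed. For $E\subset\gamma$ and an independent set $A\subset E$, inclusion–exclusion gives $\mathsf P(D\cap E=A)=p^AQ(E\setminus N[A])$. Given this event, a disc $x\notin E$ dies with probability 0 if $x\in N[A]$, and with probability $\pi(x,E\setminus N[A])$ otherwise.

By induction on $|X|$ and (14), $\mathrm{Coin}(x,X)$ succeeds with probability

$$\frac12\prod_i\frac1{1-2p_{y_i}}\cdot\frac{1-2p_{y_i}}{1-\pi(y_i,X_i)}=\frac{\pi(x,X)}{2p_x},$$

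as required. A call makes on average $\sum_i2p_{y_i}/(1-2p_{y_i})\le2/3$ direct calls. Its recursion tree therefore has mean size at most 3. ∎

## Appendix B. Proof of Theorem 2

Let $m=\nu B_\delta$. We realize it as the law of $\gamma=\eta\cup\omega$, where $\eta$ has law $\nu$ and $\omega$ is the set of newborn points.

**A test function for one cell.** Fix a cell $S$. Put $L=\delta\Lambda_S$ and $\chi=\mathbf 1\{\gamma\in\Gamma,\ L\ge2/\vartheta\}$. Define $f_0=\chi$ and

$$f_1(\gamma)=z\delta\int_S\frac{(2L-1)\chi}{L^2}(\gamma\cup x)\,dx,\qquad f_2(\gamma)=(z\delta)^2\iint_{S^2}\frac{\chi}{L^2}(\gamma\cup\{x,y\})\,dx\,dy,$$

the integrands being zero where $\chi=0$. Let $f=f_0-f_1+f_2$ and $F=f_0+f_1+f_2$. Since $z\delta|S|\le1/9$, we have $|f|\le F\le2$. These functions depend only on the points within distance 1 of $S$.

**Its mean under $m$.** Condition on $\eta$ and $\omega\setminus S$, and let $J=|\omega\cap S|$. By (2), for any non-negative $G$ vanishing outside $\Gamma$,

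$$z\delta\,\mathsf E\!\int_SG(\gamma\cup x)\,dx=\mathsf E[JG],\qquad(z\delta)^2\,\mathsf E\!\iint_{S^2}G(\gamma\cup\{x,y\})\,dx\,dy=\mathsf E[J(J-1)G].$$

Consequently,

$$\mathsf Ef=\mathsf E\big[\chi\,(1-J/L)^2\big]\ge0.\tag{15}$$

**Its mean under $\mu$.** Condition on $\gamma\setminus S$. By (2) and (4), the same two identities hold with $J$ replaced by $L$, and with $J(J-1)$ replaced by

$$\delta^2\sum_{x\ne y\in\gamma\cap S}a_xa_ye^{-\beta W(x-y)}\le(1-\vartheta)L^2.$$

Hence $(2-\vartheta/2)\mathsf E\chi\le\mathsf Ef_1\le2\mathsf E\chi$ and $\mathsf Ef_2\le(1-\vartheta)\mathsf E\chi$. With $\kappa=\vartheta/32$, we get

$$\mathsf Ef\le-\tfrac\vartheta2\mathsf E\chi\le-4\kappa\,\mathsf EF.\tag{16}$$

**Exponential moments.** Put $\tau=\kappa/8$ and

$$X_S=\tau(f+\kappa F),\qquad Y_S=\tau(f+3\kappa F).$$

Both variables are bounded in absolute value by $2\tau F\le1$, and their squares are at most $8\tau^2F=\tau\kappa F$. We use $e^t\le1+t+t^2$ for $|t|\le1$. Then (15) gives $\mathsf Ee^{-X_S}\le1$ under the first conditional law, and (16) gives $\mathsf Ee^{Y_S}\le1$ under the second.

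Split the cells into 25 classes according to their indices modulo 5. Cells of one class are more than distance 1 apart. Their contents are therefore independent given the configuration outside them, and given $\eta$ in the case of $m$. Under this conditioning, $X_S$ and $Y_S$ depend only on the content of $S$. So the exponential bounds multiply within a class.

Let $X=\frac1{25}\sum_SX_S$ and $Y=\frac1{25}\sum_SY_S$. Hölder's inequality over the classes gives

$$\int e^{-X}dm\le1,\qquad\int e^{Y}d\mu\le1.$$

**End of the proof.** We have $(Y-X)/2\ge\tau\kappa R/25\ge cR$, where $c=10^{-6}\vartheta^2$. Let $d=\|m-\mu\|$ and $\sigma=m\wedge\mu$, so that $\sigma$ has mass $1-d$. The Cauchy–Schwarz inequality gives $\int e^{cR}d\sigma\le1$, and hence $(e^{ck}-1)\sigma(R\ge k)\le d$. Therefore

$$\mu(R\ge k)\le d+\frac d{e^{ck}-1}=\frac d{1-e^{-ck}}.$$

Taking the infimum over $\nu$ proves the theorem. ∎

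## Appendix C. Proof of Lemma 2

For $y,y'$ in the unit disc we write $s=|y|$, $t=|y'|$, $p=st$ and $d=|y-y'|$. Let $\theta$ be the angle between them, a fixed direction being assigned to the origin. Put $w=\cos\theta$ and $v=\sqrt{2-2w}$. In pointwise estimates we assume $s\le t$.

**A minorant of $W$.** As in Delsarte's method for packing bounds, we look for a minorant with positive semidefinite angular modes. We claim that

$$k(y,y'):=\frac{(1-d^2)(4+5pw+p^2)}{4(1+s)(1+t)}\le(1-d)_+.\tag{17}$$

This holds for $d\ge1$, because $4+5pw+p^2\ge(1-p)(4-p)\ge0$. For $d<1$ it is equivalent to

$$p(1+d)(5w+p)\le4p+4(s+t-d).$$

The triangle inequality gives $d\le t-s+sv$, so $s+t-d\ge p(2-v)$. It is thus enough to show that

$$(1+d)(5w+p)\le12-4v.$$

If $v\ge1$, the left side is at most $2(5w+1)_+=(12-5v^2)_+\le12-4v$. If $v<1$, then $w>1/2$ and $d\le1-p(1-v)$. The left side is then at most

$$10w+p\big(2-5w(1-v)\big)\le10-5v^2+\max\{0,(5v-1)/2\}.$$

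This is less than $12-4v$, since $5v^2-4v+2$ and $10v^2-13v+5$ have no real roots. So (17) holds.

**Points away from the origin.** Expanding the numerator of $k$, we find

$$
\begin{aligned}
4(1+s)(1+t)\,k={}&4(1-s^2)(1-t^2)+p^2(2-s^2-t^2)\\
&+\langle y,y'\rangle\big[(2-s^2)(2-t^2)+(3-s^2)(3-t^2)\big]+5p^2\cos2\theta.
\end{aligned}
$$

The second line is a positive semidefinite kernel, and it remains so after division by $(1+s)(1+t)$. Hence $W(y-y')-W(y)W(y')$ is the sum of a positive semidefinite kernel and

$$r(y,y')=W(y-y')-k(y,y')+\frac{p^2(2-s^2-t^2)}{4(1+s)(1+t)}\ge0.$$

The kernel $r$ is continuous. It is positive on the diagonal for $0<s<1$ because of the last term, and it equals $3/8$ on the diagonal for $s=1$. By compactness, the annulus $1/8\le|y|\le1$ splits into finitely many pieces such that $r$ is bounded below by a positive constant on pairs from the same piece.

Put $\Phi=\sum_{i,j}W(y_i-y_j)-(\sum_iW(y_i))^2$ and $n(u)=\#\{i:|y_i|>u\}$. The Cauchy–Schwarz inequality over the pieces gives an absolute constant $c_1>0$ such that

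$$\Phi\ge c_1\,n(1/8)^2.\tag{18}$$

**Points near the origin.** For $t>0$ we have $d\le(d^2+t^2)/(2t)\le t-sw+s/2$. Consequently, for all $y,y'$,

$$W(y-y')-W(y)W(y')\ge s+t-st-d\ge\min(s,t)\cos\theta+\tfrac12\min(s,t)-st.$$

The first kernel on the right is positive semidefinite. Moreover $\mathcal M=\int_0^1n(u)^2du$ and $\sum_i|y_i|=\int_0^1n(u)\,du$. Splitting the last integral at $1/8$, we obtain

$$\Phi\ge\tfrac12\mathcal M-\Big(\int_0^1n(u)\,du\Big)^2\ge\tfrac14\mathcal M-2\,n(1/8)^2.$$

Together with (18), this proves (10).

**The integral.** Order the radii as $s_1\ge\dots\ge s_k\ge s_{k+1}=0$, and put $e_j=s_j-s_{j+1}$. Then $\mathcal M=\sum_jj^2e_j$, so $s_j\le\mathcal M/j^2$. It follows that

$$\prod_js_j\le\frac{\mathcal M^k}{(k!)^2}\le\frac{(2/\alpha)^k}{k!}\,e^{\alpha\mathcal M/2}.$$

In polar coordinates, the left side of (11) is therefore at most

$$\frac{(4\pi/\alpha)^k}{k!}\prod_{j=1}^k\int_0^\infty e^{-\alpha j^2e_j/2}\,de_j=\frac{(8\pi/\alpha^2)^k}{(k!)^3}.$$

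This proves (11) and completes the proof of Lemma 2. ∎

## References

[1] X. Descombes, R. Minlos, E. Zhizhina. Object extraction using a stochastic birth-and-death dynamics in continuum. INRIA Research Report 6135, 2007; *J. Math. Imaging Vision* 33 (2009).

[2] E. Zhizhina, X. Descombes. Double annealing regimes in the multiple birth-and-death stochastic algorithms. *Markov Process. Related Fields* 18 (2012).

[3] B. Hajek, T. Berger. A decomposition theorem for binary Markov random fields. *Ann. Probab.* 15 (1987).

[4] C. M. Newman. Decomposition of binary random fields and zeros of partition functions. *Ann. Probab.* 15 (1987).

[5] E. I. Broman, O. Häggström, J. E. Steif. Refinements of stochastic domination. *Probab. Theory Related Fields* 136 (2006).

[6] J. B. Shearer. On a problem of Spencer. *Combinatorica* 5 (1985).

[7] A. D. Scott, A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118 (2005).

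[8] C. Hofer-Temmel. Shearer's point process, the hard-sphere model and a continuum Lovász local lemma. arXiv:1312.0850.

[9] N. Harvey, P. Srivastava, J. Vondrák. Computing the independence polynomial: from the tree threshold down to the roots. *Proc. SODA*, 2018.

[10] R. A. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM* 57 (2010).
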